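# Markov Kernels, Positive Contractions and Rotations: Which Couplings Can a Convex State Cost Produce?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Markov kernel of a controllable linear diffusion killed at rate $\frac12x^\top Q_tx$, $Q_t\succeq0$, is the exponential of a quadratic form in its two endpoints. The endpoint law of the associated Schrödinger bridge depends on $Q_t$ only through the off-diagonal block $K$ of that form. We ask which $K$ can occur. For every uniformly controllable linear time-varying prior, all small multiples of any matrix with positive determinant occur. A convex state cost can therefore rotate, and even reverse, the matching between two distributions. For the Brownian prior, the attainable $K$ are exactly the finite products of symmetric matrices with spectrum in $(0,1)$. Each rotation $R$ of $\mathbb R^n$ then has a price: $e^{-\ell}R$ is attainable if and only if $\ell$ exceeds it. We determine the price of every rotation in every dimension, up to absolute constants. For a rotation that turns $k$ planes by angles bounded away from zero and fixes the remaining directions, the price is $(2\pi^2+o(1))/\log(n/k)$ as $n/k\to\infty$, whatever the angles.

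**Index Terms.** Markov kernel, Schrödinger bridge, state cost, products of positive contractions, triangular truncation.

## I. Introduction

Consider the Itô diffusion
$$\mathrm dx_t=A_tx_t\,\mathrm dt+\sqrt2B_t\,\mathrm dw_t,\qquad x_t\in\mathbb R^n,\quad t\in[0,1],\tag{1}$$
killed at rate $\frac12x^\top Q_tx$. Teter, Wang, Shivakumar and Halder [1] express its Markov kernel, from $x$ at time $0$ to $y$ at time $1$, as
$$\kappa(0,x,1,y)=\mathrm{const}\cdot\exp\left(-\frac12\begin{pmatrix}x\\y\end{pmatrix}^{\!\top}\begin{bmatrix}M_{11}&M_{12}\\M_{12}^\top&M_{22}\end{bmatrix}\begin{pmatrix}x\\y\end{pmatrix}\right).\tag{2}$$
The exponent is minus the value of the optimal control problem
$$\min_u\int_0^1\tfrac12\left(|u_t|^2+z_t^\top Q_tz_t\right)\mathrm dt,\qquad \dot z_t=A_tz_t+\sqrt2B_tu_t,\quad z_0=x,\quad z_1=y.\tag{3}$$

The linear quadratic Schrödinger bridge problem (LQ SBP) seeks the process closest in relative entropy to the killed diffusion, among those with two given endpoint densities. Its endpoint law is a rescaling of $\kappa$ by a function of $x$ and a function of $y$. These functions absorb $M_{11}$ and $M_{22}$, so the law has density
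$$\widehat\varphi(x)\exp\left(\tfrac12x^\top Ky\right)\varphi(y),\qquad K:=-2M_{12}.\tag{4}$$
We call $K$ the *coupling matrix*. It carries the entire influence of the state cost on which initial state is matched with which final state.

For the Brownian prior $(A_t,B_t)=(0,I)$, zero cost gives $K=I$. A constant cost gives $K=\sqrt{2Q}/\sinh\sqrt{2Q}$ [2]. These matrices are symmetric positive definite, which suggests that a convex cost can do no more than loosen the matching along some axes. Formula (2) allows time-varying costs, and so raises the following question.

*Which coupling matrices are produced by some $Q_t\succeq0$? If the matching can be rotated, how much must it be loosened in return?*

### Contributions

This work has three contributions.

- For any uniformly controllable prior, the only obstruction up to scale is $\det K>0$ (Theorem 1).
- For the Brownian prior, we identify the set of coupling matrices exactly (Theorem 2).
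- For that prior, we find the loosening required by an arbitrary prescribed rotation, up to absolute constants (Theorem 3). For rotations of relatively few planes, we find the sharp constant $2\pi^2$ (Theorem 4).

Theorems 3 and 4 are the main results.

### Related works

The works [1]–[3] solve the LQ SBP for a given cost. Nakano [4] studies a variational inverse problem for generalized Schrödinger problems. Our question concerns the range of the map from costs to couplings.

Ballantine [5] proved that every real matrix with positive determinant is a product of five positive definite matrices. Abdelgalil and Georgiou [6] used this to steer state transition matrices by feedback, emphasizing that irrotational motions can compose to a rotation. Liu, Zhang and Tsiotras [7] treated time-varying systems, and Theorem 1 uses their form of Ballantine's theorem. In these works the size of the factors is unrestricted. Here, convexity of the cost forces the factors to be contractions. Products of two positive contractions are characterized in [8]. Table I summarizes the comparison.

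| Ref. | Object | Restriction | Result |
|---|---|---|---|
| [2] | kernel | Brownian prior, constant $Q$ | formula, with $K\succ0$ |
| [1] | kernel | given $Q_t$ | formula |
| [5]–[7] | positive definite factors | none on size | all positive determinants |
| [8] | positive contractions | two factors | characterization |
| This work | kernel, positive contractions | any $Q_t$, any number of factors | range of $K$, price of every rotation |

*Table I. Comparison with related works.*

The logarithms in our results come from triangular truncation, which is classical [9], [10]. Oswald [11] used its logarithmic growth to construct slowly converging relaxation methods. Lemma 2 is the standard identity for such methods, and a finite form of Livšic's triangular model (see [9]). Triangular factors close to unitary matrices also appear in [12]. Our lower bounds adapt M. Riesz's even-power argument and Carleman's exponential weights. The constant $2\pi^2$ comes from a balance law for the directions that the rotation fixes, stated in Lemma 3(iii).

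### Organization

Sec. II treats general priors. Sec. III identifies the Brownian range and defines the price. Sec. IV states the main results and interprets them for the LQ SBP. Sec. V concludes. Longer proofs are in the Appendix.

## II. Couplings from State Costs

We work under the assumptions of [1].

**A1.** The pair $(A_t,B_t)$ is continuous, and controllable on every subinterval of $[0,1]$.

**A2.** The weight $Q_t\succeq0$ is continuous, and $Q_s\succ0$ for some $s$.

For a fixed prior, call $K$ *attainable* if it is the coupling matrix of some $Q_t$ satisfying A2. Let
$$\dot X_t=A_tX_t+B_tB_t^\top\Lambda_t,\qquad\dot\Lambda_t=2Q_tX_t-A_t^\top\Lambda_t,\qquad X_0=0,\quad\Lambda_0=I.\tag{5}$$

**Proposition 1.** *The matrix $X_t$ is invertible for $t>0$. Moreover, $K=X_1^{-1}$ and $\det K>0$.*

*Proof.* Differentiation gives
$$X_t^\top\Lambda_t=\int_0^t\left(\Lambda_s^\top B_sB_s^\top\Lambda_s+2X_s^\top Q_sX_s\right)\mathrm ds.\tag{6}$$
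If $X_tv=0$, then $B_s^\top\Lambda_sv=0$ on $[0,t]$. Hence $X_sv=0$ and $\dot\Lambda_sv=-A_s^\top\Lambda_sv$ there, and A1 forces $v=0$.

The minimizer in (3) is $u=B^\top\lambda/\sqrt2$, where $(z,\lambda)$ obeys the differential equations in (5). The $x$-gradient of the optimal value is $-\lambda_0/2$, and $\partial y/\partial\lambda_0=X_1$. Thus $M_{12}=-\frac12X_1^{-1}$.

The matrix $X_1$ stays invertible when $Q_t$ is scaled down to zero. At zero cost it is a Gramian times the inverse transpose of a state transition matrix, so its determinant is positive. ∎

Up to scale, there is no other restriction (proof in Appendix A).

**Theorem 1 (Arbitrary priors).** *Assume A1, and let $\det F>0$. Then $\varepsilon F$ is attainable for all sufficiently small $\varepsilon>0$.*

**Remark 1.** For $n\ge2$, the matrix $K$ need not be symmetric. The symmetry of $\kappa$ in $x$ and $y$, listed in [1, Sec. IV-B], therefore requires additional hypotheses. We use only the form (2)–(3).

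## III. Couplings and Positive Contractions

In Secs. III and IV the prior is Brownian. Let $\mathcal S_n$ be the set of finite products of real symmetric $n\times n$ matrices with spectrum in $(0,1)$. A *positive contraction* is a matrix $P$ with $0\prec P\preceq I$. The next result is proved in Appendix B.

**Theorem 2 (The Brownian range).** *A matrix is attainable if and only if it belongs to $\mathcal S_n$. The set $\mathcal S_n$ is open. It contains $e^{-\delta}F$ whenever $\delta>0$ and $F$ is an invertible limit of products of positive contractions.*

For $\det F>0$, define
$$\operatorname{price}(F):=\inf\{\ell\in\mathbb R:e^{-\ell}F\in\mathcal S_n\}.$$
This number is finite by Theorems 1 and 2, and is at least $\log\|F\|$. The matrix $e^{-\ell}F$ is attainable exactly when $\ell>\operatorname{price}(F)$.

The definition gives the following properties.

- The price is invariant under transposition and orthogonal conjugation.
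- $\operatorname{price}(FF')\le\operatorname{price}(F)+\operatorname{price}(F')$.
- $\operatorname{price}(F\oplus F')\le\max\{\operatorname{price}(F),\operatorname{price}(F')\}$.
- $\operatorname{price}(P)=\log\|P\|$ for $P\succ0$.

For a polar decomposition $K=RP$ with $R\in SO(n)$, they imply
$$\log\sigma_{\min}(K)\le\operatorname{price}(K)-\operatorname{price}(R)\le\log\sigma_{\max}(K).\tag{7}$$

We therefore focus on rotations. Write $R_\theta$ for the planar rotation by $\theta$. In the plane, the problem reduces to the known sub-Riemannian geometry of $SL(2,\mathbb R)$; see [13]. Appendix C gives a short derivation.

**Proposition 2.** *For $0\le\theta\le\pi$, $\operatorname{price}(R_\theta)=\sqrt{\theta(2\pi+\theta)}$.*

By (7) and the rule for direct sums, every $K$ with $\det K>0$ and $\|K\|<e^{-\sqrt3\pi}$ is attainable, in every dimension.

## IV. The Price of a Rotation

Treating each plane separately can be far from optimal, because the cost can make temporary use of directions that end up unrotated. For $R\in SO(n)$, let
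$$\pi\ge\theta_1\ge\dots\ge\theta_{\lfloor n/2\rfloor}\ge0$$
be its rotation angles. The upper bounds in the next two theorems are proved in Appendix E, and the lower bounds in Appendix F.

### A. Getting the order

**Theorem 3 (Every rotation).** *There are absolute constants $0<c<C$ such that, for all $n\ge2$ and $R\in SO(n)$,*
$$c\,\Psi(R)\le\operatorname{price}(R)\le C\,\Psi(R),$$
*where*
$$\Psi(R):=\max_{1\le k\le n/2}\min\left\{\sqrt{\frac{\theta_k}{\log(n/k)}},\ \frac1{\log(n/k)}\right\}.$$

Combining this with (7) gives a test for general coupling matrices.

**Corollary 1.** *Let $\det K>0$, and let $R$ be the orthogonal polar factor of $K$. Then $K$ is attainable if $\sigma_{\max}(K)<e^{-C\Psi(R)}$. It is not attainable if $\sigma_{\min}(K)\ge e^{-c\Psi(R)}$.*

### B. Getting the constant

The $k$-th term in $\Psi$ stops growing once $\theta_k$ exceeds $1/\log(n/k)$. For angles bounded away from zero, even the leading constant is independent of the angles.

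**Theorem 4 (Sharp price).** *Fix $\theta\in(0,\pi]$. Suppose that $R\in SO(n)$ has exactly $k\ge1$ nonzero rotation angles, all at least $\theta$. Then, uniformly over such $R$,*
$$\operatorname{price}(R)=\frac{2\pi^2+o(1)}{\log(n/k)}\qquad\text{as }n/k\to\infty.$$

Thus turning one plane by one degree has asymptotically the same price as reversing that plane.

### C. Using the price in the LQ SBP

Let $K=e^{-\ell}R$, and let $(x_0,x_1)$ be the endpoints of the bridge between $\mu_0$ and $\mu_1$. By (4), the pair $(x_0,Rx_1)$ has the endpoint law of the cost-free Brownian bridge between $\mu_0$ and $R_\#\mu_1$ over a horizon $e^\ell$. This does not require Gaussian marginals. The price is therefore the logarithm of the threshold factor by which the effective noise must grow to rotate the matching by $R$.

**Example 1.** Let $\mu_0=\mu_1=\mathcal N(0,I)$ and $K=e^{-\ell}R$. Then
$$\mathbb E[x_0x_1^\top]=\gamma R,\qquad\frac{\gamma}{1-\gamma^2}=\frac{e^{-\ell}}2.$$
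Without a state cost, $\gamma=\sqrt2-1$.

Take $R=\operatorname{diag}(-1,-1,1,\dots,1)$. For $n=2$, this reversal forces $\gamma<0.0022$. As $n\to\infty$, the supremum of the attainable $\gamma$ tends to $\sqrt2-1$, by Theorem 4. For $R=-I$ and even $n$, Theorem 3 keeps that supremum bounded away from both $0$ and $\sqrt2-1$.

## V. Concluding Remarks

A time-varying convex state cost can give the LQ SBP any orientation-preserving coupling matrix, up to scale. For the Brownian prior we identified the attainable matrices, estimated the price of every rotation, and found its sharp asymptotics for rotations of relatively few planes.

The price measures the loss of dependence between the endpoints. It does not measure the size of $Q_t$, and our constructions use short, strong pulses. We have not determined the exact price in a fixed dimension $n\ge3$, or its analogue for degenerate priors.

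## Appendix

### A. Proof of Theorem 1

Changing variables by the state transition matrix reduces (5) to $A_t=0$. This preserves A1 and A2, and multiplies $X_1$ by a fixed matrix with positive determinant.

Take times $0=\tau_0<\tau_1<\dots<\tau_{N+1}=1$, and put $\Delta_j=\int_{\tau_j}^{\tau_{j+1}}B_tB_t^\top\mathrm dt\succ0$. For pulses $2Q_t=\sum_{j=1}^NS_j\delta(t-\tau_j)$, system (5) becomes
$$\Lambda^{(j)}=\Lambda^{(j-1)}+S_jX^{(j)},\qquad X^{(j+1)}=X^{(j)}+\Delta_j\Lambda^{(j)},\tag{8}$$
with $\Lambda^{(0)}=I$ and $X^{(1)}=\Delta_0$.

**Lemma 1.** *Suppose that $S_j(Y)\succeq0$ depend continuously on a matrix $Y$ in the closed ball of radius $\rho$ about $Y_*$. If $\|X^{(N+1)}(Y)-Y\|<\rho$ on this ball, then $X_1=Y_*$ for some continuous $Q_t\succ0$.*

*Proof.* Take $2Q_t=hI+\sum_jS_j(Y)\chi_h(t-\tau_j)$, where $\chi_h$ is a continuous probability density supported in $[-h,h]$. By Gronwall's inequality, the solutions of (5) are uniformly bounded, so $X_t$ is uniformly Lipschitz in $t$. Integrating across each pulse shows that $X_1(Y)\to X^{(N+1)}(Y)$ uniformly as $h\downarrow0$.

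For small $h$, the continuous map $Y\mapsto Y_*+Y-X_1(Y)$ therefore sends the ball into itself. Brouwer's theorem gives a fixed point. ∎

We also use two factorizations.

First, let $D_*\succ0$ have distinct eigenvalues. Every real $Z$ near $D_*$ can be written continuously as $TDT^{-1}$, with $D\succ0$ and $(T,D)=(I,D_*)$ at $Z=D_*$. Hence
$$Z=P'(Z)P(Z),\qquad P'=TD^{1/2}T^\top,\quad P=T^{-\top}D^{1/2}T^{-1}.\tag{9}$$
Both factors are positive definite and close to $D_*^{1/2}$.

Second, fix matrices $G_1,\dots,G_4$ with positive determinants. Every matrix with positive determinant equals $P_5G_4P_4G_3P_3G_2P_2G_1P_1$ for some $P_j\succ0$ [7, Corollary 3].

Now take $N=7$ and $Y_*=F^{-1}$. Set $S_2=P'(Z)$ and $S_1=\Delta_1^{-1}P(Z)\Delta_1^{-1}$, so that $S_2\Delta_1S_1=Z\Delta_1^{-1}$. Choose fixed $S_3,\dots,S_7\succ0$ such that
$$Y:=\Delta_7S_7\Delta_6\cdots\Delta_1S_1\Delta_0$$
equals $Y_*$ at $Z=D_*$. The map $Z\mapsto Y$ is linear and invertible, so $Y$ parametrizes the pulses on a ball about $Y_*$.

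With the pulses $\lambda S_j$, recursion (8) gives $\lambda^{-7}X^{(8)}\to Y$ uniformly as $\lambda\to\infty$. Apply Lemma 1 on the ball scaled by $\lambda^7$. It shows that $\lambda^{-7}F$ is attainable for all large $\lambda$. ∎

### B. Proof of Theorem 2

**Step 1: Openness.** Write the inverse of $K\in\mathcal S_n$ as a product of matrices $\succ I$. From the rightmost factor, split off a commuting factor $D_*\succ I$ with distinct eigenvalues, leaving a remainder $\succ I$. By (9), every $Y$ near $K^{-1}$ has a continuous factorization
$$Y=E_N(Y)\cdots E_1(Y),\qquad E_j(Y)\succ I.\tag{10}$$
Thus $\mathcal S_n$ is open.

Let $F_m\to F$, where $F$ is invertible and each $F_m$ is a product of positive contractions. Then
$$e^{-\delta}F=(e^{-\delta/2}FF_m^{-1})(e^{-\delta/2}F_m).$$
The second factor lies in $\mathcal S_n$. By openness, so does the first for large $m$.

**Step 2: Sufficiency.** In (8), take $\tau_j=\varepsilon^{N+1-j}$ for $j\ge1$ and $S_j=(E_j-I)/\tau_j$, with $E_j$ from (10). The matrices $Z_j=X^{(j)}/\tau_j$ satisfy
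$$Z_1=I,\qquad\Lambda^{(j)}=\Lambda^{(j-1)}+(E_j-I)Z_j,\qquad Z_{j+1}=\varepsilon Z_j+(1-\varepsilon)\Lambda^{(j)}.$$
Hence $X^{(N+1)}=Z_{N+1}\to E_N\cdots E_1=Y$ uniformly as $\varepsilon\downarrow0$. Lemma 1 shows that $K$ is attainable.

**Step 3: Necessity.** Here $\Lambda_t=\dot X_t$. By (6) and the Cauchy–Schwarz inequality,
$$P_t:=\dot X_tX_t^{-1}-I/t$$
is symmetric and positive semidefinite. By A2, $P_1\succ0$. Also $P_t=O(t)$ as $t\downarrow0$.

The matrix $Y_t=X_t/t$ solves $\dot Y_t=P_tY_t$ with $Y_0=I$. Put $\delta=\int_0^1\lambda_{\min}(P_t)\,\mathrm dt>0$, and approximate $P_t-\lambda_{\min}(P_t)I$ by step functions. This exhibits $e^\delta K=e^\delta Y_1^{-1}$ as a limit of products of positive contractions. Step 1 gives $K\in\mathcal S_n$. ∎

### C. Proof of Proposition 2

Let $J=R_{\pi/2}$, $\Sigma=\operatorname{diag}(1,-1)$, $\omega=\pi+\theta$ and $\ell=\sqrt{\omega^2-\pi^2}$. The path
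$$Y_t=e^{t\omega J}e^{t(\ell I+\ell\Sigma-\omega J)}$$
satisfies $\dot Y_tY_t^{-1}=\ell e^{t\omega J}(I+\Sigma)e^{-t\omega J}\succeq0$. Since $(\ell\Sigma-\omega J)^2=-\pi^2I$, it ends at $Y_1=e^\ell R_\theta$. Theorem 2, applied to $Y_1^{-\top}$, gives the upper bound.

Conversely, suppose $e^{-\ell}R_\theta\in\mathcal S_2$. Write its factors as $e^{-\ell_j}e^{H_j}$, with $H_j$ symmetric and traceless. Then $\|H_j\|<\ell_j$ and $\sum\ell_j=\ell$. Following the $H_j$ in turn gives a path $\dot g=Hg$ from $I$ to $R_\theta$. The matrices $g^\top g$ trace a closed geodesic polygon in the hyperbolic plane.

Write $g=R_\alpha\operatorname{diag}(e^{\rho/2},e^{-\rho/2})R_{-\beta/2}$, so that $(\rho,\beta)$ are polar coordinates in that plane. Symmetry of $H$ gives
$$4\|H\|^2=\dot\rho^2+\sinh^2\!\rho\,\dot\beta^2,\qquad\mathrm d(\alpha-\beta/2)=\tfrac12(\cosh\rho-1)\,\mathrm d\beta.$$
The polygon therefore has length less than $2\ell$, and signed area congruent to $2\theta$ modulo $4\pi$.

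A simple hyperbolic polygon of area $a$ has length at least $\sqrt{4\pi a+a^2}$ [14]. This function is increasing and subadditive. Splitting our polygon into simple loops gives $2\ell>\sqrt{8\pi\theta+4\theta^2}$. ∎

### D. A triangular model

**Lemma 2.** *Let $L\in\mathbb C^{N\times N}$ be lower triangular with diagonal entries in $(0,1)$. Suppose $L+L^*=VV^*$ with $V\in\mathbb C^{N\times n}$. Put*
$$K=I-V^*(I+L)^{-1}V,\qquad W=(I-L)(I+L)^{-1},\qquad\Xi=\sqrt2(I+L)^{-1}V.$$
*Then $K$ is a product of Hermitian positive contractions, and*
$$I-K^*K=\Xi^*\Xi,\qquad I-WW^*=\Xi\Xi^*,\qquad KV^*=V^*(I+L)^{-1}(I-L^*).\tag{11}$$
*Every $K\in\mathcal S_n$ arises in this way with real $L$ and $V$.*

*Proof.* Let $v_j^*$ be the rows of $V$. The matrix $P_j=I-v_jv_j^*/(1+L_{jj})$ has one nontrivial eigenvalue, namely $(1-L_{jj})/(1+L_{jj})\in(0,1)$.

Write $x_j=P_jx_{j-1}=x_{j-1}-a_jv_j$. Then
$$(1+L_{jj})a_j=v_j^*x_0-\sum_{i<j}L_{ji}a_i,$$
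so $(I+L)a=Vx_0$ and $x_N=Kx_0$. Thus $K=P_N\cdots P_1$.

Conversely, every symmetric matrix with spectrum in $(0,1)$ is a product of $n$ real factors of this type, and their vectors determine $V$ and $L$. The identities (11) follow by substituting $VV^*=L+L^*$. ∎

We write the eigenvalues of a unitary matrix as $e^{i\phi_j}$, with *eigenangles* $\phi_j\in(-\pi,\pi]$.

**Lemma 3.** *Let $R\in SO(n)$ and $e^{-\ell}R\in\mathcal S_n$. There are an orthogonal matrix $U$ and a rank-$n$ orthogonal projection $\Pi$, both of some size $N$, with the following properties.*

*(i) The matrix $W=e^{-\ell\Pi}U$ is lower triangular with diagonal entries in $[e^{-\ell},1)$, and $\|W-I\|_F^2\le2n\ell^2$.*

*(ii) If $\theta_k>0$, then $U$ has at least $k$ eigenangles in $[\phi_*,\pi]$, where*
$$\tan(\phi_*/2)=\frac{\tan(\theta_k/2)}{\tanh(\ell/2)},\tag{12}$$
*with $\phi_*=\pi$ when $\theta_k=\pi$.*

*(iii) If $\operatorname{rank}(R-I)\le2k$, then the complex range of $\Pi$ has a subspace $\mathcal F$ of codimension at most $2k$ with the following property. In an orthonormal eigenbasis of $U$, every $b\in\mathcal F$ has $b_j=0$ when $\phi_j=\pi$, and*
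$$\sum_{\phi_j\ne\pi}\tan(\phi_j/2)\,|b_j|^2=0.\tag{13}$$

*Proof.* Put $r=e^{-\ell}$ and apply Lemma 2 to $K=rR$. Then $\Xi^\top\Xi=(1-r^2)I$, so $\Pi=\Xi\Xi^\top/(1-r^2)$ is a projection of rank $n$. By (11), $WW^\top=e^{-2\ell\Pi}$. Hence $U=e^{\ell\Pi}W$ is orthogonal and $\det W=r^n$.

The diagonal entries of $W$ are its eigenvalues, so they are at least $\sigma_{\min}(W)=r$. Using $1-w\le-\log w$, we get
$$\|W-I\|_F^2=2\sum_j(1-W_{jj})-n(1-r^2)\le n(2\ell-1+e^{-2\ell})\le2n\ell^2.$$
This proves (i).

For $x\in\mathbb C^n$, put $y=Vx/\sqrt2$. The map $x\mapsto y$ is injective. The definitions give $(I+W)y=\Xi x$ and $\Xi^\top y=(I-rR^\top)x$, whence $\Xi^\top Wy=r(R^\top-rI)x$. Since $U=W+\Xi\Xi^\top W/(r(1+r))$, it follows that
$$(I+U)y=\frac{\Xi(I+R^\top)x}{1+r}.\tag{14}$$
Taking the squared norm, and the inner product with $y$, gives
$$|(I+U)y|^2=\tanh(\ell/2)\,|(I+R^\top)x|^2,\qquad\operatorname{Im}y^*Uy=\operatorname{Im}x^*R^\top x.\tag{15}$$

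For $t>0$, consider the Hermitian form $2\operatorname{Im}y^*Uy-t|(I+U)y|^2$ on $\mathbb C^N$. Its eigenvalue $2\sin\phi_j-4t\cos^2(\phi_j/2)$ is nonnegative exactly when $\phi_j\in[2\arctan t,\pi]$. If $t\tanh(\ell/2)\le\tan(\theta_k/2)$, then (15) makes the form nonnegative on a subspace of dimension $k$. The min–max principle gives (ii).

For (iii), take $\mathcal F=\Xi\ker(R-I)$. By (14) and (15), each $b\in\mathcal F$ equals $(I+U)y$ for some $y$ with $\operatorname{Im}y^*Uy=0$. Now use $\sin\phi/|1+e^{i\phi}|^2=\frac12\tan(\phi/2)$. ∎

### E. Upper bounds in Theorems 3 and 4

Put $q_m(\theta)=\operatorname{price}(R_\theta\oplus I_{m-2})$. We regard complex $N\times N$ matrices as real $2N\times2N$ matrices. If $K$ comes from Lemma 2 and has unitary polar factor $R$, then (7) gives
$$\operatorname{price}(R)\le-\log\sigma_{\min}(K).\tag{16}$$

**Step 1: Isolating one plane.** Suppose that $R\in SO(m')$, with $m'<m$, has a rotation angle $\alpha$. We claim that
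$$q_m(\theta)\le2\operatorname{price}(R)\qquad\text{for }0\le\theta\le\min\{2\alpha,\pi\}.\tag{17}$$
In a suitable basis, $R\oplus I_{m-m'}=G\oplus R'$, where $G\in SO(3)$ has angle $\alpha$. For $O\in SO(3)$,
$$(G\oplus R')(OG^\top O^\top\oplus R'^\top)=GOG^\top O^\top\oplus I$$
has price at most $2\operatorname{price}(R)$. The unit quaternion of its first block has real part $\cos^2(\alpha/2)+\sin^2(\alpha/2)\,u^\top Ou$, where $u$ is the axis of $G$. This takes every value in $[\cos\alpha,1]$, including $\cos(\theta/2)$.

**Step 2: Small angles.** Let $N\ge8$ and $0<\varepsilon\le1/(12\log N)$. Define $T_{jk}=1/(j-k)$ for $j>k$, and $T_{jk}=0$ otherwise. Set
$$L=\varepsilon(I+iT/\pi),\qquad V=(L+L^*)^{1/2}.$$
Hilbert's inequality $\|T-T^\top\|\le\pi$ gives $\varepsilon I\preceq V^2\preceq3\varepsilon I$. Also $\|T\|\le1+\log N$, so $\|L\|\le1$. Since $\|(I+L)^{-1}\|\le1$, (11) gives $K^*K\succeq(1-6\varepsilon)I$. By (16), $\operatorname{price}(R)\le6\varepsilon$.

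Let $e=N^{-1/2}(1,\dots,1)^\top$ and $x=V^{-1}(I+L)e$. Then $|x|^2\le4/\varepsilon$, and
$$\operatorname{Im}x^*Kx=\frac\varepsilon\pi e^\top Te=\frac\varepsilon\pi\sum_{j=2}^N\frac1j\ge\frac{\varepsilon\log N}{2\pi}.$$
Writing $K=RP$, we also have $\operatorname{Im}x^*Kx=\operatorname{Im}x^*(R-I)Px\le\|R-I\|\,|x|^2$. So $R$ has an angle at least $\varepsilon^2\log N/(8\pi)$.

Take $N=\lfloor(m-1)/2\rfloor$ and $\varepsilon=\sqrt{8\pi\theta/\log N}$. For large $m$ and a small absolute constant $c_0$, (17) gives
$$q_m(\theta)\le C\sqrt{\theta/\log m}\qquad\text{when }\theta\le c_0/\log m.\tag{18}$$

**Step 3: Large angles.** Let $\ell$ be small and $\varrho=\tanh(\pi^2/(2\ell))$. On $|\zeta|<1/\varrho$, define
$$f(\zeta)=\exp\left(-\frac{\ell+\ell^2}2+\frac{i\ell}\pi\log\frac{1+\varrho\zeta}{1-\varrho\zeta}\right),\qquad g=\frac{1-f}{1+f}.$$
There we have $e^{-\ell-\ell^2/2}\le|f|\le e^{-\ell^2/2}$ and $|g|\le C\ell^{-2}$. Moreover, $f(1)=-f(0)$, $g(0)\in(0,1)$, and $\gamma:=g(1)>1$.

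Let $L$ be the $N\times N$ lower triangular Toeplitz matrix of Taylor coefficients of $g$. Then $W$ and $W^{-1}$ are the corresponding matrices for $f$ and $1/f$. They are compressions of multiplication operators on the circle, so $\|W\|<1$ and $\|W^{-1}\|\le e^{\ell+\ell^2/2}$.

Thus $L+L^*\succ0$, and Lemma 2 applies with $V=(L+L^*)^{1/2}$. By (11), $K$ and $W$ have the same singular values. Therefore
$$\operatorname{price}(R)\le\ell+\ell^2/2,\qquad\|K-R\|=O(\ell).\tag{19}$$

The entries of $\sqrt N(\gamma e-Le)$ are the first $N$ Taylor coefficients of $h(\zeta)=(g(1)-g(\zeta))/(1-\zeta)$. Since $1/\varrho-1\ge e^{-\pi^2/\ell}$, Cauchy's estimate gives
$$|h(\zeta)|\le C\ell^{-2}\min\{e^{\pi^2/\ell},|1-\zeta|^{-1}\}\qquad(|\zeta|=1).$$
By Parseval's identity, $|Le-\gamma e|^2\le C\ell^{-4}e^{\pi^2/\ell}/N$. Choose $N=\lceil\ell^{-6}e^{\pi^2/\ell}\rceil$, so that $|Le-\gamma e|=O(\ell)$. Reversing the coordinates and conjugating gives the same bound for $|L^*e-\gamma e|$.

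Put $x=V^*e$. Then $|x|^2=2\gamma+O(\ell)\ge1$. By (11),
$$Kx-f(1)x=V^*(I+L)^{-1}\left[(I-L^*)-f(1)(I+L)\right]e.$$
We have $\|V^*(I+L)^{-1}\|\le1$, because $|V^*z|^2=2\operatorname{Re}z^*Lz\le|(I+L)z|^2$. Since $1-\gamma=f(1)(1+\gamma)$, the right side is $O(\ell)$.

By (19), $|Rx+x|=O(\ell)|x|$, so $R$ has an angle at least $\pi/2$. For fixed $\delta>0$, the choice $\ell=(\pi^2+\delta)/\log m$ gives $2N<m$ for large $m$. Hence (17) and (19) yield
$$\sup_{0\le\theta\le\pi}q_m(\theta)\le\frac{2\pi^2+o(1)}{\log m}.\tag{20}$$

**Step 4: Assembling the planes.** For Theorem 4, place the $k$ rotating planes in orthogonal blocks of dimension $\lfloor n/k\rfloor$ and apply (20).

For Theorem 3, combine (18) and (20), using Proposition 2 for bounded $m$. This gives
$$q_m(\theta)\le C\min\left\{\sqrt{\theta/\log m},\ 1/\log m\right\}\qquad(m\ge2).\tag{21}$$
Write $R=R'R''$, where $R'$ turns the planes with index $k\le n/4$ and $R''$ turns the others.

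For $k\le n/4$, put $m_k=\lfloor\sqrt{n/k}\rfloor\ge2$. Then $\sum_km_k\le n$ and $\log m_k\ge c\log(n/k)$. So $R'$ is orthogonally conjugate to a direct sum of the blocks $R_{\theta_k}\oplus I_{m_k-2}$ and an identity block. By (21), its price is at most $C\Psi(R)$.

For the remaining planes, $\log(n/k)\le\log4$. Proposition 2 then gives $\operatorname{price}(R'')\le C\Psi(R)$, and subadditivity completes the proof. ∎

### F. Lower bounds in Theorems 3 and 4

Suppose $e^{-\ell}R\in\mathcal S_n$, and take $U,\Pi,W$ from Lemma 3. No constant below depends on $n$, $k$ or $N$.

**Step 1: An averaged spectrum.** Fix $\varepsilon\in(0,1]$, and put $W_s=e^{-s\Pi}U$ for complex $s$. Let $\omega$ be harmonic measure, seen from $s=\ell$, on the boundary of the half-disc
$$\{\operatorname{Re}s>0,\ |s|<(1+\varepsilon)\ell\}.$$
Let $\nu$ be the $\omega$-average of the eigenvalue counting measures of $W_s$. It has four properties.

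(a) It is supported on points $\zeta=e^{i\xi}$ with $\xi=\phi+id$, $|\phi|\le\pi$ and $0\le d\le(1+\varepsilon)\ell$. This follows from the singular values of $W_s$.

(b) For $f$ holomorphic on $\mathbb C\setminus\{0\}$,
$$\int f\,\mathrm d\nu=\sum_jf(W_{jj}).\tag{22}$$
Indeed, $s\mapsto\operatorname{trace}f(W_s)$ is entire, and $W_\ell=W$ is triangular.

(c) By Schur's inequality and Lemma 3(i),
$$\int|\zeta-1|^2\,\mathrm d\nu+\sum_j|W_{jj}-1|^2\le Cn\ell^2.\tag{23}$$
Here we used $\|W_s-W\|_F\le3\ell\sqrt n$.

(d) The imaginary diameter has $\omega$-measure $c_\varepsilon>0$, independent of $\ell$. On it, $W_s$ is unitary and $\|W_s-U\|\le2\ell$. The ordered numbers $|\zeta-1|$ are then the singular values of $W_s-I$, so they differ from those for $U$ by at most $2\ell$.

**Step 2: The lower bound in Theorem 3.** Fix $k$ with $\theta_k>0$. We may assume $\ell\le1$, since otherwise $\ell\ge\log2/\log(n/k)$.

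Take $\varepsilon=1$ and an integer $p\ge1$. Put $\sigma=\sin(\xi/2)$ and
$$f(\zeta)=\sigma^{2p}=\left(\frac{2-\zeta-\zeta^{-1}}4\right)^p.$$
On the set in (a), $|\operatorname{Im}\sigma|\le2\ell$. Where $|\sigma|\ge8p\ell$, this implies $\operatorname{Re}f\ge\frac12|\sigma|^{2p}$. At the other points, which include every $W_{jj}$, we have $|f|\le C(8p\ell)^{2p-2}|\zeta-1|^2$.

By (22) and (23), $\int|\sigma|^{2p}\,\mathrm d\nu\le Cn(8p\ell)^{2p}$. Property (d) and Lemma 3(ii) then give
$$\sin(\phi_*/2)\le\ell+8p\ell\,(Cn/k)^{1/(2p)}.$$
Choosing $p=\lceil\log(n/k)\rceil$, we obtain $\phi_*\le C\ell\log(n/k)$.

If $\phi_*>\pi/2$, then $\ell\ge c/\log(n/k)$. Otherwise (12) gives $\theta_k\le\ell\phi_*\le C\ell^2\log(n/k)$. Since $k$ was arbitrary, $\ell\ge c\Psi(R)$. This proves Theorem 3.

**Step 3: Few eigenvalues lie deeper than about $\ell/2$.** Now let $R$ be as in Theorem 4, and fix $\varepsilon\in(0,1/10)$. Choose $\eta\in(0,\varepsilon/2)$ so small that
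$$\frac{t_+}{t_++t_-}\le\frac12+\varepsilon,\qquad t_\pm:=\tan\frac{|\phi_0|\pm\eta}2,\tag{24}$$
whenever $\varepsilon\le|\phi_0|\le\pi-\varepsilon$. From here on, constants may depend on $\varepsilon$ and $\theta$, and $\ell$ is assumed small in terms of them.

Let $\mathcal N(\alpha)$ count the eigenangles of $U$ with $|\phi_j|>\alpha$. By Lemma 3(ii),
$$\mathcal N(\pi-\eta)\ge k.\tag{25}$$
Put $d_0=(\frac14+2\varepsilon)\ell$. We claim that, for $\varepsilon\le|\phi_0|\le\pi-\varepsilon$,
$$\nu\{|\phi-\phi_0|\le\ell,\ d>2d_0\}\le\frac3\varepsilon\,\mathcal N(|\phi_0|+\eta).\tag{26}$$

Let $\Pi'$ project onto the vectors of $\mathcal F$ that have no component with $|\phi_j|>|\phi_0|+\eta$. By (25), the projection $\Pi-\Pi'$ has rank
$$m\le2k+\mathcal N(|\phi_0|+\eta)\le3\mathcal N(|\phi_0|+\eta).$$
Let $E$ be the spectral projection of $U$ for $|\phi_j-\phi_0|\le\eta$. For a unit vector $b$ in the range of $\Pi'$, the balance law (13) gives $t_-|Eb|^2\le t_+(1-|Eb|^2)$. By (24),
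$$\|\Pi'E\|^2=\|E\Pi'\|^2\le\tfrac12+\varepsilon.$$

Take a unit vector $v$ with $\Pi v=\Pi'v$. Put $v'=e^{-i\phi_0}Uv$ and $\rho=|v'-v|$. Then $|(I-E)v|\le C\rho$, and hence $|\Pi'v|^2\le\frac12+\varepsilon+C\rho$.

For $s$ in the closed half-disc, let $G$ be the Hermitian part of $e^{i\phi_0}W_s^{-1}$. Since $W_s^{-1}=U^*(I+(e^s-1)\Pi)$,
$$\begin{aligned}
v^*Gv&=\operatorname{Re}\left[v'^*v+(e^s-1)\,v'^*\Pi'v\right]\\
&\le1-\tfrac12\rho^2+|e^s-1|\left(\tfrac12+\varepsilon+C\rho\right)\\
&\le1+(1+\varepsilon)\left(\tfrac12+\varepsilon\right)\ell+O(\ell^2)\\
&\le g_0:=1+\left(\tfrac12+2\varepsilon\right)\ell.
\end{aligned}$$
This holds on a subspace of codimension $m$, so at most $m$ eigenvalues of $G$ exceed $g_0$. Also $\|G\|\le e^{(1+\varepsilon)\ell}\le g_0+\ell$.

In a Schur basis for $W_s$, the diagonal entries of $G$ are the numbers $\operatorname{Re}(e^{i\phi_0}/\zeta)$, where $\zeta$ runs over the eigenvalues of $W_s$. Therefore
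$$\sum_\zeta\left(\operatorname{Re}(e^{i\phi_0}/\zeta)-g_0\right)_+\le\operatorname{trace}(G-g_0I)_+\le m\ell.$$
Each eigenvalue in the set in (26) contributes $e^d\cos(\phi-\phi_0)-g_0\ge\varepsilon\ell$. There are thus at most $m/\varepsilon$ of them. Averaging over $s$ proves (26).

**Step 4: The lower bound in Theorem 4.** Put $\beta=2\pi/(1+10\varepsilon)$, so that $\beta d_0/\ell<\pi/2$. Choose an even real trigonometric polynomial $\psi$ such that

- $\psi(0)=0$ and $\psi(\pi)\ge\beta(\pi-3\varepsilon)$;
- $0<\psi'\le\beta$ on $(0,\pi)$;
- $\psi'\le1$ on $[\pi-\varepsilon,\pi]$.

One exists by Weierstrass approximation: take $\psi'(\phi)$ to be $\sin\phi$ times a suitable positive polynomial in $\cos\phi$.

We apply (22) to
$$f(e^{i\xi})=(1-\cos\xi)\exp\left(\psi(\xi-id_0)/\ell\right).$$
On the set in (a), Taylor's formula gives
$$\frac{\psi(\xi-id_0)}\ell=\frac{\psi(\phi)}\ell+i\psi'(\phi)\frac{d-d_0}\ell+O(\ell).\tag{27}$$
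In particular, $|f|\le C|\zeta-1|^2e^{\psi(\phi)/\ell}$. Define the finite number
$$\mathcal I=\sup_{\varepsilon+\eta\le\alpha\le\pi-\eta}\mathcal N(\alpha)\,e^{\psi(\alpha)/\ell},$$
and split the set in (a) into three regions.

*The region $|\phi|<\varepsilon$.* By (23), the integral of $|f|$ over this region and the modulus of the right side of (22) total at most $Cn\ell^2e^{\beta\varepsilon/\ell}$.

*The region $\varepsilon\le|\phi|\le\pi-\varepsilon$, $d>2d_0$.* Cover it by $O(1/\ell)$ sets of the form in (26). Since $\psi(|\phi_0|+\eta)-\psi(\phi_0)\ge c>0$, the integral of $|f|$ here is at most $C\ell^{-1}e^{-c/\ell}\mathcal I$.

*The remaining region.* Here $|\phi|\ge\varepsilon$, so $1-\cos\xi=(1-\cos\phi)(1+O(\ell))$. Either $|d-d_0|\le d_0$, or else $|\psi'|\le1$ and $|d-d_0|\le\ell$. In both cases, (27) keeps $|\arg f|$ below a constant smaller than $\pi/2$. Hence $\operatorname{Re}f\ge ce^{\psi(\phi)/\ell}$ throughout this region.

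By (d), for each $\alpha\in[\varepsilon+\eta,\pi-\eta]$, the last region carries mass at least $c_\varepsilon\mathcal N(\alpha)$ at points with $d=0$ and $|\phi|\ge\alpha-C\ell$. So the integral of $\operatorname{Re}f$ over it is at least $c\mathcal I$.

Taking real parts in (22) now gives
$$c\,\mathcal I\le Cn\ell^2e^{\beta\varepsilon/\ell}+C\ell^{-1}e^{-c/\ell}\,\mathcal I.$$
For $\ell\le\ell_0(\varepsilon,\theta)$, it follows that $\mathcal I\le ne^{\beta\varepsilon/\ell}$. On the other hand, (25) gives $\mathcal I\ge ke^{\beta(\pi-4\varepsilon)/\ell}$. Therefore
$$\ell\log(n/k)\ge\frac{2\pi(\pi-5\varepsilon)}{1+10\varepsilon}.$$
For $\ell>\ell_0$, this inequality holds automatically once $n/k$ is large. Taking the infimum over $\ell$, then letting $n/k\to\infty$ and finally $\varepsilon\downarrow0$, proves Theorem 4. ∎
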